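# When is the roundabout optimal? Minimum-effort antipodal swaps of many robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the antipodal swap, a standard test of multi-robot planners, $N$ robots start equally spaced on a circle and move to the opposite points. The recently characterized optimal motion of two robots lifts to a roundabout for any $N$. We ask whether this roundabout is optimal for planar double integrators with zero endpoint velocities and a squared-acceleration objective. For $N\le4$, it is globally optimal at every radius. For all sufficiently large $N$, it is globally optimal at no radius. In the regime where the roundabout has a single nondegenerate contact time, we find the exact radius at which it loses local optimality; such a radius exists precisely when $N\ge7$. We also solve the swap asymptotically when the radius is $o(N^{5/4})$ and the initial spacing stays a fixed factor above the required separation. In normalized units, collision avoidance then costs $(24\sqrt3/\pi+o(1))N^2$, against order $N^3$ for the roundabout. At half time, every optimal fleet fills a disk at asymptotically hexagonal density.

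## 1. Introduction

The antipodal swap forces every pair of robots in a fleet into conflict, because all unconstrained trajectories reach the center at the same time. It is a common test for reactive collision avoidance [3] and for trajectory optimization [2]. Its classical resolution, familiar from air traffic management [4], is the *roundabout*: all vehicles veer to the same side and circle the center together.

For double-integrator dynamics, zero endpoint velocities and a squared-acceleration objective, Kamm, Terpin and D'Andrea [1] determine the optimal motion of two robots. They show that the relative trajectory is planar and belongs to one of eight contact families. Multiplying this trajectory by the vertices of a regular polygon gives the cheapest roundabout for any number of robots. This raises the question of whether their solution already solves the swap for a whole fleet.

Existing work does not answer it. Hu, Prandini and Sastry [5] derive optimality conditions for planar fleets under a squared-velocity objective and solve the two-agent case. Frazzoli, Mao, Oh and Feron [6] optimize symmetric aircraft encounters numerically in a constant-velocity model. The planner of [2] computes circle swaps for the present objective without certifying global optimality. The relaxations of [7] give lower bounds for a single robot among fixed balls. We know of no earlier determination of the optimal swap for any $N\ge3$, or of the growth of its collision-avoidance cost with $N$.

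Our proofs borrow from discrete geometry. The lower bounds use packings of least second moment, studied by Graham and Sloane [8], and the theorem of Thue and Fejes Tóth [9]. For very large circles, the problem concerns disks moving on straight lines without collision, a setting also considered by Benjamini, Shamov and Weiss [10]. There we apply Ruzsa's digit method [11] to the classical ovoid of the symplectic quadrangle of order two [12]. Logunov and Zakharov [13] use a self-similar construction for a related point–line problem.

> **Contributions.** All results concern planar robots that start and end at rest, with unit separation and unit horizon. We prove that the roundabout is globally optimal for $N\le4$ (Section 2.2.1). We give its exact stability threshold in the nondegenerate single-contact regime (Section 2.2.2). We determine the optimal collision-avoidance cost, including its leading constant, for radii $o(N^{5/4})$ with initial spacing bounded away from one (Section 2.2.3). Finally, we prove that a sufficiently large fleet can beat the roundabout at every radius, including the radii at which it is a strict local minimizer (Section 2.2.4).

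## 2. Results

At half time, the roundabout keeps every robot at distance of order $N$ from the center, although $N$ robots fit in a disk of radius of order $\sqrt N$. For up to four robots, the regular polygon is already a tightest packing and nothing is lost. A large fleet does better by forming compact platoons that slide past one another in many lanes.

### 2.1. Problem formulation

Identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The norm $\|\cdot\|$ is that of $L^2(0,1)$, summed in squares over robots where appropriate. Scale the horizon and the required separation to one. For $N\ge2$, set
$$\theta_j=\frac{2\pi j}N,\qquad e_j=e^{i\theta_j},\qquad \rho_N=\frac1{2\sin(\pi/N)}.$$
Thus $\rho_N$ is the circumradius of the regular $N$-gon with unit side.

For a radius $L>\rho_N$, a *swap* is a trajectory $x\in H^2((0,1);\mathbb C^N)$ with
$$x_j(0)=Le_j,\quad x_j(1)=-Le_j,\quad \dot x_j(0)=\dot x_j(1)=0,\quad |x_j(t)-x_l(t)|\ge1\quad(j\ne l,\ 0\le t\le 1).$$
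Its cost is $J[x]=\frac12\|\ddot x\|^2$. Local minimality refers to the $H^2$ topology.

We use the two profiles
$$\xi(t)=1-6t^2+4t^3,\qquad A(t)=1-3s^2+2s^3,\qquad s=|1-2t|.$$
Without the separation constraint, the optimum is $x_j=L\xi e_j$, with cost $24NL^2$. The *excess* of a swap is $J[x]-24NL^2$. Write $E_N(L)$ for the least excess, which is attained by the direct method.

**The roundabout.** Let $d=L/\rho_N$ be the initial distance between neighbors. Let $r$ solve the two-robot problem of [1]: it minimizes $\frac12\|\ddot r\|^2$ from $d$ to $-d$, with zero endpoint velocities and $|r|\ge1$. It is unique up to complex conjugation [1, Proposition 2.7]. The *roundabout* is the swap
$$x_j(t)=\rho_N\,r(t)\,e_j .$$
Its excess is at least
$$96N\rho_N^2\ge 24N^3/\pi^2 .$$
If $d^2>8/3$, then $r=d\xi+iA$, the only contact time is $t=1/2$, and the excess equals $96N\rho_N^2$ (Section A.1).

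### 2.2. Optimal swaps

#### 2.2.1. Small fleets

Call $z\in\mathbb C^N$ a *tightest packing* if it minimizes $\sum_j|z_j|^2$ subject to $|z_j-z_l|\ge1$ for $j\neq l$.

**Theorem 2.1 (Exact lifting).** *Let $z$ be a tightest packing. Let $r$ be a globally optimal planar two-robot relative trajectory from $r_0$ to $r_1$, with zero endpoint velocities, $|r_0|>1$ and $|r_1|\ge1$. Then $r(t)z$ minimizes $J$ among all planar collision-free motions from $r_0z$ to $r_1z$ with zero endpoint velocities. In particular, for $N\le4$ the roundabout is globally optimal for every $L>\rho_N$.*

Each of the eight families of [1] thus gives exact optimal motions for tightest packings of any size.

#### 2.2.2. The stability threshold

For $0\le m<N$, put $S_m=\sin(\pi m/N)\cot(\pi/N)$ and $C_m=\cos(\pi m/N)$, and define
$$a_m=S_m^2+C_m^2,\qquad b_m=(S_m^2-C_m^2)^2/a_m .$$
For $N\ge7$, set
$$L_N=\rho_N\sqrt{\tfrac43(a_m-2)(b_m-1)},\qquad m=\lfloor N/2\rfloor .$$
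For even $N$, this choice of $m$ gives $a_m=b_m=\cot^2(\pi/N)$.

**Theorem 2.2 (Stability threshold).** *Assume $L>\sqrt{8/3}\,\rho_N$. For $N=5,6$, the roundabout is a strict local minimizer. For $N\ge7$, we have $L_N>\sqrt{8/3}\,\rho_N$. In that case the roundabout is a strict local minimizer if $L>L_N$, and it is not a local minimizer if $L<L_N$.*

The threshold grows quickly: $L_8\approx6.5$, $L_{20}\approx142$, and $L_N\sim N^3/(\sqrt3\pi^3)$. In the unstable mode, neighboring robots take inner and outer lanes at different speeds.

#### 2.2.3. Large fleets

**Theorem 2.3 (Sharp asymptotics).** *Let $N\to\infty$, and let $L=L(N)$ satisfy $\liminf 2\pi L/N>1$ and $L=o(N^{5/4})$. Then*
$$E_N(L)=\Bigl(\frac{24\sqrt3}{\pi}+o(1)\Bigr)N^2 .$$
*In every optimal swap, all but $o(N)$ robots lie at time $1/2$ in the disk of area $\sqrt3N/2$ centered at the origin.*

The area $\sqrt3/2$ per robot is that of the hexagonal packing. The hypotheses include every fixed initial spacing $d>1$. For $d=2$, for example, the total cost of the roundabout is asymptotically twice the optimum.

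#### 2.2.4. Arbitrary radii

The platoon construction behind Theorem 2.3 becomes expensive on very large circles, and beyond $L_N$ no small perturbation improves the roundabout. A different, arithmetic schedule still does.

**Theorem 2.4 (Uniform improvement).** *There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$:*

1. *$E_N(L)\le CN^{7/3}$ for every $L\ge N/6$;*
2. *the roundabout is not globally optimal for any $L>\rho_N$.*

## 3. Discussion

The two-robot solution solves the antipodal swap for up to four robots. For large fleets in the range of Theorem 2.3, collision avoidance costs, to leading order, only what is needed to separate the robots at the single instant $t=1/2$. Our constructions are asymptotic, and we have not optimized the fleet size from which they apply. Theorem 2.2, by contrast, applies at the sizes used in experiments.

Three questions remain open. First, the roundabout is optimal at every radius for $N\le4$ and fails at some radii for each $N\ge7$. We do not know whether it is always globally optimal for $N=5,6$. Second, for very large radii we only place $E_N(L)$ between constant multiples of $N^2$ and $N^{7/3}$. Third, Theorem 2.3 determines the density of an optimal fleet at half time, but not the order in which its robots pass one another.

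## Appendix A. Proofs

**Proof roadmap.**

- **(i) Relaxation.** A collision-free fleet avoids a ball in $\mathbb R^{2N}$, to which the planar reduction of [1] applies (Section A.2).
- **(ii) Stability.** A discrete Fourier transform diagonalizes the second variation (Section A.3).
- **(iii) Platoons.** An explicit motion attains the packing bound at half time (Section A.4).
- **(iv) Interleaving.** A digit construction handles large radii (Section A.5).

### A.1. Elementary identities

Write $x_j=L\xi e_j+h_j$. Then $h_j$ and $\dot h_j$ vanish at both endpoints. Since $\xi$ is cubic, integration by parts shows that the excess is $\frac12\|\ddot h\|^2$. Cubic Hermite interpolation on the two halves of $[0,1]$ gives
$$\|\ddot h_j\|^2\ge192\,|h_j(\tfrac12)|^2+16\,|\dot h_j(\tfrac12)|^2,\tag{A.1}$$
with equality for the interpolant. In particular, $\|\ddot A\|^2=192$. As $\xi(1/2)=0$, every swap satisfies
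$$J[x]-24NL^2\ge96\sum_j|x_j(\tfrac12)|^2.\tag{A.2}$$
For the roundabout, the right side is at least $96N\rho_N^2$.

We have $|\xi|=(3s-s^3)/2\ge s$ and
$$|d\xi+iA|^2-1=(d^2-\tfrac83)\xi^2+s^3\bigl(4+5s-12s^2+\tfrac{14}3s^3\bigr).$$
The last bracket is at least $4-7s^2+\frac{14}3s^3\ge\frac53$ on $[0,1]$. For $d^2>8/3$, the trajectory $d\xi+iA$ is therefore feasible and touches the circle only at $t=1/2$. It is optimal by (A.1).

To compare two robots in their own frames, we use
$$e^{i(\theta+2\varphi)}(X'+iY')-e^{i\theta}(X+iY)=e^{i(\theta+\varphi)}(U+iV),$$
where
$$U=(X'-X)\cos\varphi-(Y+Y')\sin\varphi,\qquad V=(X+X')\sin\varphi+(Y'-Y)\cos\varphi.\tag{A.3}$$

### A.2. Proof of Theorem 2.1

We use the planar reduction [1, Proposition 2.6]. Consider minimizing $\frac12\|\ddot q\|^2$ in $\mathbb R^n$, $n\ge2$, subject to $|q|\ge1$, with zero endpoint velocities and prescribed endpoints satisfying $|q(0)|>1$ and $|q(1)|\ge1$. Then every global minimizer lies in a two-dimensional linear subspace. Hence the optimal cost depends only on the norms and the inner product of the endpoints, and not on $n$.

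Every collision-free motion satisfies $|x(t)|\ge|z|$ in $\mathbb C^N=\mathbb R^{2N}$. The endpoints of $x/|z|$ have the same norms and inner product as $r_0,r_1$. Therefore
$$J[x]\ge\tfrac12|z|^2\|\ddot r\|^2=J[rz].$$
The motion $rz$ is collision-free because $|r|\ge1$.

It remains to show that $(\rho_Ne_j)_j$ is a tightest packing for $N\le4$. Its second moment is $\frac12$, $1$, $2$ for $N=2,3,4$. For any packing, put $d_{jl}=|z_j-z_l|$. Then
$$\sum_j|z_j|^2\ge\frac1N\sum_{j<l}d_{jl}^2,$$
which settles $N=2,3$.

Four planar points admit a unit vector $c\in\mathbb R^4$ with $\sum c_j=0$ and $\sum c_jz_j=0$. It follows that $\sum_{j<l}c_jc_ld_{jl}^2=0$ and $\sum_{j<l}c_jc_l=-\frac12$. Moreover, for $j\ne l$,
$$1\ge c_j^2+c_l^2+\tfrac12(c_j+c_l)^2\ge4c_jc_l.$$
Thus
$$\tfrac12=\sum_{j<l}c_jc_l(d_{jl}^2-1)\le\tfrac14\sum_{j<l}(d_{jl}^2-1).$$
This gives $\sum_{j<l} d_{jl}^2\ge8$, so the second moment is at least $2$. ∎

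### A.3. Proof of Theorem 2.2

Write $\rho=\rho_N$, $\varphi=\pi/N$ and $\gamma=9d^2-24>0$. Let $x$ be the roundabout, and now let $h$ denote a perturbation of $x$ with zero endpoint values and velocities. We use the standard reduction of an isolated contact to a scalar constraint [14].

**Second variation.** For small $h$, only neighboring robots can collide, and only near $t=1/2$. Their distance is $|r+k_j|$, where
$$k_j=\frac{h_{j+1}-h_j}{ie^{i(\theta_j+\varphi)}}.$$
Write $k_j(\frac12)=\eta_j+i\omega_j$ and $\nu_j=\operatorname{Im}\dot k_j(\frac12)$.

At $t=1/2$ we have $r=i$, $\dot r=-3d$ and $\ddot r=-24i$. With $u=t-\frac12$,
$$\tfrac12(|r|^2-1)=\tfrac12\gamma u^2+O(|u|^3),\qquad \langle r,k_j\rangle=\omega_j+(\nu_j-3d\eta_j)u+O(\|\ddot h\||u|^{3/2}).$$
The minimum distance is therefore attained at $u=O(\|\ddot h\|)$, and
$$G_j:=\tfrac12\min_t\bigl(|r+k_j|^2-1\bigr)=\omega_j+\frac{\eta_j^2+\omega_j^2}2-\frac{(\nu_j-3d\eta_j)^2}{2\gamma}+o(\|\ddot h\|^2).$$
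For small $h$, feasibility is equivalent to $G_j\ge0$ for all $j$.

Write $h_j(\frac12)=e_j(\alpha_j+i\beta_j)$. By (A.3),
$$\begin{aligned}\eta_j&=(\alpha_j+\alpha_{j+1})\sin\varphi+(\beta_{j+1}-\beta_j)\cos\varphi,\\ \omega_j&=(\beta_j+\beta_{j+1})\sin\varphi-(\alpha_{j+1}-\alpha_j)\cos\varphi .\end{aligned}$$
Since $A^{(4)}=192\,\delta_{1/2}$, the first variation of $J$ is $192\rho\sum\beta_j=192\rho^2\sum\omega_j$. Consequently,
$$J[x+h]-J[x]=192\rho^2\sum_jG_j+\tfrac12Q[h]+o(\|\ddot h\|^2),\tag{A.4}$$
where
$$Q[h]=\|\ddot h\|^2+192\rho^2\sum_j\Bigl(\frac{(\nu_j-3d\eta_j)^2}\gamma-\eta_j^2-\omega_j^2\Bigr).$$

**Fourier modes.** Apply the unitary discrete Fourier transform in $j$. In mode $m$, up to a common factor of modulus one,
$$\rho\hat\eta=C_m\hat\alpha+iS_m\hat\beta,\qquad\rho\hat\omega=C_m\hat\beta-iS_m\hat\alpha .$$
Since $a_m>0$, the map $h\mapsto\omega$ is onto $\mathbb R^N$.

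Let $p$ be the norm of $(\hat\alpha,\hat\beta)$, and let $q$ be the corresponding norm for $\dot h(\frac12)$. If $\hat\omega=0$, then $(\hat\alpha,\hat\beta)$ is a multiple of $(C_m,iS_m)$, so $\rho^2|\hat\eta|^2=b_mp^2$. The vector $\nu$ depends on $\dot h(\frac12)$ as $\omega$ depends on $h(\frac12)$. Hence the least $q$ producing a prescribed $\hat\nu$ satisfies $\rho^2|\hat\nu|^2=a_mq^2$.

Now use (A.1), take this least $q$, and align the phases of $\hat\eta$ and $\hat\nu$. The mode contributes at least $192$ times
$$p^2+\frac{q^2}{12}+\frac{24b_mp^2-6d\sqrt{a_mb_m}\,pq+a_mq^2}{\gamma}.$$
Real perturbations attain this bound, with modes $m$ and $N-m$ chosen conjugate. The diagonal coefficients of this form are positive, and its determinant has the sign of
$$3d^2-4(a_m-2)(b_m-1).\tag{A.5}$$

For $N\ge5$ we have $1\le a_m\le\cot^2\varphi$ and $0\le b_m\le a_m$. If $a_m\le3$, then $(a_m-2)(b_m-1)\le2$, so (A.5) is positive. This covers all modes for $N=5,6$.

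Among modes with $a_m>3$, both $a_m$ and $b_m=a_m(1-2C_m^2/a_m)^2$ increase with $\sin^2(\pi m/N)$. For $N\ge7$ and $m=\lfloor N/2\rfloor$, we have $\cot^2\varphi>4.3$ and $C_m^2<0.05$. These bounds give $a_m>4$ and $b_m\ge a_m-4C_m^2>3$. This mode therefore minimizes (A.5), and $L_N>\sqrt{8/3}\,\rho$.

Thus $Q$ is positive definite on $\{\omega=0\}$ if $N=5,6$ or $L>L_N$. It takes a negative value there if $N\ge7$ and $L<L_N$.

**Sufficiency.** Suppose $Q$ is positive definite on $\{\omega=0\}$, but feasible nonzero perturbations $h^n\to0$ do not increase the cost. By (A.4), each $G_j$, and hence each $\omega_j$, is $O(\|\ddot h^n\|^2)$. Also $Q[h^n]\le o(\|\ddot h^n\|^2)$.

A subsequence of $h^n/\|\ddot h^n\|$ converges weakly to some $h$ with $\omega=0$ and $\|\ddot h\|\le1$. The point evaluations converge, so $1+Q[h]-\|\ddot h\|^2\le0$. Then $h\ne0$ and $Q[h]\le0$, a contradiction.

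**Instability.** Suppose $\omega=0$ and $Q[h]<0$. For any $\sigma>0$, surjectivity provides $h'$ such that the perturbation $\tau h+\tau^2h'$ has $G_j=\sigma\tau^2+o(\tau^2)$ for every $j$. Choose $\sigma$ small, and then $\tau$ small. This perturbation is feasible and lowers the cost by (A.4). ∎

### A.4. Proof of Theorem 2.3

Write $\lambda=2\pi L/N$. The upper bound follows from the next construction.

**Proposition A.1 (Platoon construction).** *There is an absolute constant $C$ with the following property. For every $0<\varepsilon\le1/100$, there is $c>0$ such that*
$$E_N(L)\le\bigl(24\sqrt3/\pi+C\varepsilon\bigr)N^2\qquad\text{whenever}\quad1+\varepsilon\le\lambda\le cN^{1/4}.$$

*Proof.* Fix $\varepsilon$ and take $c\le1$. The hypothesis forces $N\ge c^{-4}$, so we may assume that $N$ is large. All $o(1)$ and $O_\varepsilon$ terms are uniform for $1\le\lambda\le N^{1/4}$.

**Lanes and platoons.** Set
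$$H=N^{1/4},\qquad M=\lfloor\varepsilon^3\sqrt N\rfloor,\qquad w=2\pi/M,\qquad\ell_k=\varepsilon\sqrt N+kH .$$
Let $K$ be the least positive integer with
$$\ell_K^2-\ell_0^2\ge(1+8\varepsilon)\frac{\sqrt3N}{2\pi}.$$
Then $\ell_K^2-\ell_0^2\ge N/4$, $\ell_K\le\sqrt N$, $K\le N^{1/4}$ and $w\ell_0\ge2\pi\varepsilon^{-2}$.

Define $\psi_k=w(\ell_k^2-\ell_0^2)/(\ell_K^2-\ell_0^2)$. These angles satisfy
$$\psi_{k+1}-\psi_k\ge\frac{4\pi H}{\varepsilon^2N},\qquad|\psi_{k'}-\psi_k|\le\frac{8w}{\sqrt N}|\ell_{k'}-\ell_k|.\tag{A.6}$$

For $0\le n<M$ and $0\le k<K$, the robots with $\theta_j\in[nw+\psi_k,\,nw+\psi_{k+1})$ form a *platoon*. Its *lane* is $k$ and its *reference angle* is $\theta=nw+\psi_k$. For its members put $\vartheta_j=\theta_j-\theta$, so that $0\le\vartheta_j=O_\varepsilon(H/N)$. The number of members is at most
$$1+\frac{N(\psi_{k+1}-\psi_k)}{2\pi}\le\frac{1+o(1)}{1+8\varepsilon}\cdot\frac2{\sqrt3}\,w\ell_kH.$$

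Consider the rectangle
$$|\alpha|\le\tfrac12(1-2\varepsilon)w\ell_k,\qquad0\le\beta\le(1-\varepsilon)H.\tag{A.7}$$
Fill it with a triangular lattice of spacing $1+\varepsilon$, with one lattice row along a long side. It then contains at least $(1-5\varepsilon-o(1))\frac2{\sqrt3}w\ell_kH$ lattice points, which exceeds the size of the platoon. Assign distinct lattice points $\alpha_j+i\beta_j$ to the members, with $\beta_j$ nondecreasing in $\vartheta_j$. Note that $|\alpha_j|\le4\varepsilon^{-3}$.

**The motion.** Put $\delta=\varepsilon^6/\lambda$ and $\kappa=\varepsilon^{-7}/\delta$. Then
$$L\delta=\frac{\varepsilon^6N}{2\pi},\qquad \kappa K=O_\varepsilon(\lambda N^{1/4})=o(L).$$
Let $A_\varepsilon(t)=A((t-\varepsilon)/(1-2\varepsilon))$ on $[\varepsilon,1-\varepsilon]$, and let it vanish elsewhere. Fix smooth nondecreasing functions $f_1,f_2,f_3:\mathbb R\to[0,1]$ that rise from $0$ to $1$ on $[0,\frac\varepsilon4]$, $[\frac\varepsilon4,\frac\varepsilon2]$ and $[1-\varepsilon,1-\frac\varepsilon2]$, respectively.

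For a robot $j$ in lane $k$, define
$$x_j=e^{i(\theta_j-f_2\vartheta_j)}\Bigl[(L+f_1\kappa k)\,\xi+i\ell_kA_\varepsilon+e^{i\pi f_3}(f_1\alpha_j+if_2\beta_j)\Bigr]\quad\text{on }[0,1-\tfrac\varepsilon2],$$
and set $x_j(t)=-x_j(1-t)$ afterward. Since $\xi(1-t)=-\xi(t)$, positions and velocities match at the junction, and the endpoint conditions hold.

The platoons first assemble, then cross the circle rigidly, turn by $\pi$, and disassemble. We check separation in each phase.

**Assembly: $0\le t\le\varepsilon$.** Here $A_\varepsilon=0$ and $\lambda\xi\ge(1+\varepsilon)(1-6\varepsilon^2)\ge1+\varepsilon/2$. Hence
$$X_j:=(L+f_1\kappa k)\xi+f_1\alpha_j\ge(1+\varepsilon/3)\frac N{2\pi}.$$
As $|x_j|\ge X_j$, an angular distance of $(1-o(1))2\pi/N$ suffices for separation. This settles all pairs while $f_2=0$.

When $f_2>0$, we have $f_1=1$ and
$$\arg x_j=(1-f_2)\theta_j+f_2\theta_j^*+o(1/N),\qquad\theta_j^*=\theta+\beta_j/X_j\in[\theta,\theta+2\pi H/N].$$
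The angles $\theta_j$ and the angles $\theta_j^*$ place the platoons in the same cyclic order. Both leave gaps of at least $2\pi/N$ between consecutive platoons; for $\theta_j^*$ this follows from (A.6). Their convex combinations do the same, so different platoons are separated.

For two members $j,l$ of one platoon with $\vartheta_l>\vartheta_j$, the estimate $L\vartheta_l^2+H\vartheta_l=o(1)$ gives
$$e^{-i\theta}(x_l-x_j)=\alpha_l-\alpha_j+i\bigl[(1-f_2)(L+\kappa k)\xi(\vartheta_l-\vartheta_j)+f_2(\beta_l-\beta_j)\bigr]+o(1).$$
The bracket is at least $\min\{1+\varepsilon/2,\ \beta_l-\beta_j\}\ge0$. Since the lattice spacing is $1+\varepsilon$, the distance is at least $1+\varepsilon/2-o(1)$.

Disassembly is a time-reversed, negated copy of assembly, so it is also collision-free.

**Turning: $1-\varepsilon\le t\le1-\varepsilon/2$.** Each platoon moves rigidly within distance $2H$ of $e^{i\theta}(L+\kappa k)\xi$. These centers have modulus at least $N/(2\pi)$. By (A.6), they are at least $H/\varepsilon^2>4H+1$ apart.

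**Crossing: $\varepsilon\le t\le1-\varepsilon$.** Each platoon is rigid, and its members are at $e^{i\theta}(X+iY)$ with
$$X=(L+\kappa k)\xi+\alpha_j,\qquad Y=\ell_kA_\varepsilon+\beta_j\in[0,\sqrt N].$$
Take two robots in different platoons and mark the data of one by primes. Order them so that $\theta'-\theta\equiv2\varphi\pmod{2\pi}$ with $0<\varphi\le\pi/2$. Then
$$2\varphi=mw+\psi_{k'}-\psi_k\quad\text{for an integer }m.\tag{A.8}$$
Let $U,V$ be as in (A.3).

*Away from the center: $|\xi|\ge\delta$.* Here $|X|\ge\varepsilon^6N/8$. The distance of a robot from the origin differs from $(L+\kappa k)|\xi|$ by at most
$$|\alpha_j|+\frac{Y^2}{2|X|}\le8\varepsilon^{-6}.$$
Robots in different lanes are thus at least $\kappa\delta-16\varepsilon^{-6}>1$ apart. In the same lane, $\varphi\ge w/2$ and $X,X'$ have the same sign. Hence $|V|\ge\frac14\varepsilon^6N\sin(w/2)-H>1$.

*Near the center: $|\xi|\le\delta$.* Here $|1-2t|\le\varepsilon^6$, so $A_\varepsilon\ge1-\varepsilon^3$. Suppose, for a contradiction, that $|U|<1$ and $|V|<1$. We have
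$$|X'-X|\le\kappa\delta K+8\varepsilon^{-3}=O_\varepsilon(N^{1/4}),\qquad Y+Y'\ge\varepsilon\sqrt N.$$
The bound on $U$ therefore forces $\varphi=o(1)$. We claim that
$$\xi\,(k'-k)\le0,\qquad\varphi\ge w/(2+\varepsilon).\tag{A.9}$$

For $k=k'$, this follows from (A.8). Otherwise put $D=|\ell_{k'}-\ell_k|\ge H$. By (A.7), $Y'-Y$ has the sign of $k'-k$ and modulus at least $(\varepsilon-\varepsilon^3)D$. Now
$$V=\bigl(2L+\kappa(k+k')\bigr)\xi\sin\varphi+(Y'-Y)\cos\varphi+o(1).$$
Since $|V|<1$, the first term must have the opposite sign to the second and modulus at least $\varepsilon D/2$. This proves the first inequality in (A.9).

The modulus of the first term is also at most $(2+o(1))L\delta\varphi\le3\varepsilon^3\sqrt N\varphi/w$. So $wD\le6\varepsilon^2\sqrt N\varphi$, and (A.6) gives
$$|\psi_{k'}-\psi_k|\le48\varepsilon^2\varphi\le\varepsilon\varphi .$$
By (A.8), $0<mw\le(2+\varepsilon)\varphi$. Since $m$ is an integer, the second inequality in (A.9) follows.

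Combining (A.7) and (A.9) gives
$$X'-X\le\tfrac12(1-2\varepsilon)w(\ell_k+\ell_{k'}),\qquad(Y+Y')\sin\varphi\ge\tfrac12(1-\varepsilon)w(\ell_k+\ell_{k'}).$$
Hence $U\le-\varepsilon w\ell_0<-1$, a contradiction. The motion is therefore a swap.

**Cost.** Write $x_j-L\xi e_j=ie^{i\theta}\ell_kA_\varepsilon+g_j$. Because $f_2=1$ on the support of $A_\varepsilon$,
$$\|\ddot g_j\|=O_\varepsilon(L\vartheta_j+\kappa K+H)=O_\varepsilon(\lambda N^{1/4}).$$
For small enough $c$, this is at most $\varepsilon\sqrt N$.

The lane $k(j)$ of robot $j$ satisfies $\ell_{k(j)}^2\le\ell_0^2+(\ell_K^2-\ell_0^2)\{jM/N\}$, where braces denote the fractional part. These fractional parts have mean at most $\frac12$. So
$$\sum_j\ell_{k(j)}^2\le\Bigl(\frac{\sqrt3}{4\pi}+O(\varepsilon)\Bigr)N^2.$$
The excess is therefore at most
$$\frac12\sum_j\Bigl(\frac{\sqrt{192}\;\ell_{k(j)}}{(1-2\varepsilon)^{3/2}}+\varepsilon\sqrt N\Bigr)^2\le\Bigl(\frac{24\sqrt3}\pi+C\varepsilon\Bigr)N^2.\qquad∎$$

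*Proof of Theorem 2.3.* For each sufficiently small $\varepsilon$, Proposition A.1 applies once $N$ is large. This gives the upper bound.

By the theorem of Thue and Fejes Tóth [9], a disk of radius $R$ contains at most $(2\pi/\sqrt3+o(1))R^2$ points at mutual distances at least one, as $R\to\infty$. For any swap, sort the numbers $|x_j(\frac12)|^2$ as $y_1\le\dots\le y_N$. Then
$$y_j\ge\frac{\sqrt3\,j}{2\pi}-o(N)\quad\text{uniformly in }j.$$
Summing and using (A.2) gives the lower bound, which holds for every $L$.

For an optimal swap, the upper bound and (A.2) now imply $\sum_j|y_j-\sqrt3j/(2\pi)|=o(N^2)$. Thus $y_j\le\sqrt3N/(2\pi)$ for all but $o(N)$ indices. ∎

### A.5. Proof of Theorem 2.4

For $u,u'\in\mathbb Z^2$, write $u\times u'=u_1u_2'-u_2u_1'$.

**Lemma A.2 (Digit construction).** *For $n\ge1$, there is a set of pairs $(u,\zeta)\in\{0,\dots,2^n-1\}^2\times\mathbb Z$ with exactly $2^n$ pairs above each $u$, with $|\zeta|\le2\cdot4^n$, and with*
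$$\zeta-\zeta'+u\times u'\ne0\quad\text{for any two distinct pairs.}$$

*Proof.* Give $\mathbb Z^2\times\mathbb Z$ the Heisenberg group law
$$(u,\zeta)(u',\zeta')=(u+u',\ \zeta+\zeta'+u\times u').$$
The expression in the lemma is the last coordinate of $(u',\zeta')^{-1}(u,\zeta)$. The dilation $\mathcal D(u,\zeta)=(2u,4\zeta)$ is a homomorphism.

Take eight digits: $(0,0)$, $(0,2)$, and $(u,1)$, $(u,3)$ for each nonzero $u\in\{0,1\}^2$. For distinct digits $g,g'$, write $g'^{-1}g=(v,z)$. If $v\ne0$, then $z$ is odd. If $v=0$, then $z=\pm2$.

Multiplying $(v,z)$ on either side by elements in the image of $\mathcal D$ preserves $z$ modulo $2$. If $v=0$, it preserves $z$ modulo $4$. In both cases the last coordinate stays nonzero.

Now take all words $g_0\,\mathcal D(g_1)\cdots\mathcal D^{n-1}(g_{n-1})$ in these digits. If two words first differ at position $m$, their common prefix cancels in the quotient. Its last coordinate is then $4^m$ times a nonzero integer.

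The binary digits of $u$ leave two choices at each position, which gives $2^n$ words above $u$. Finally, the largest value $Z_n$ of $|\zeta|$ satisfies $Z_0=0$ and $Z_n\le4Z_{n-1}+3+2^n$. Hence $Z_n\le2\cdot4^n$. ∎

**Proposition A.3 (Interleaving).** *For $N\ge2$, there are $p_j\in\mathbb C$ with $|p_j|=O(N^{2/3})$ and*
$$\bigl|\langle p_j-p_l,\ e^{i(\theta_j+\theta_l)/2}\rangle\bigr|\ge2\qquad(j\ne l).\tag{A.10}$$

*Proof.* Let $n$ be least with $8^n\ge N$, so that $4^n<4N^{2/3}$. Split the circle into four half-open quarters. We divide each quarter into two groups, separate the robots within each group, and then separate the eight groups.

*Within a group.* Rotate one quarter so that its center has angle zero. For its robots put $y_j=\tan(\theta_j/2)\in(-\frac12,\frac12)$. There is a unique representation
$$y_j=\sigma+4^{-n}(2^nu_{j,1}+u_{j,2})+\epsilon_j,\qquad0\le\epsilon_j<\tfrac124^{-n},$$
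with $u_j\in\{0,\dots,2^n-1\}^2$ and $\sigma\in\{-\frac12,\,-\frac12+\frac124^{-n}\}$. The value of $\sigma$ defines the group.

Robots of one group with the same $u_j$ span an angle of at most $4^{-n}$. There are at most $1+N4^{-n}/(2\pi)\le2^n$ of them. We can therefore assign distinct pairs $(u_j,\zeta_j)$ from Lemma A.2 to the members of the group. Set
$$Y_j=-2^nu_{j,2},\qquad X_j=\zeta_j-\sigma Y_j,\qquad q_j=5\,\frac{X_j+iY_j}{1-iy_j}.$$
Then $|q_j|\le15\cdot4^n$. Using $e^{i\theta_j/2}=(1+iy_j)/\sqrt{1+y_j^2}$, we obtain
$$\langle q_j-q_l,\,e^{i(\theta_j+\theta_l)/2}\rangle=5\,\frac{X_j-X_l+Y_jy_l-Y_ly_j}{\sqrt{(1+y_j^2)(1+y_l^2)}}.$$
The numerator of this fraction equals
$$(\zeta_j-\zeta_l+u_j\times u_l)+(Y_j\epsilon_l-Y_l\epsilon_j).$$
The first bracket is a nonzero integer. Both $Y_j\epsilon_l$ and $Y_l\epsilon_j$ lie in $(-\frac12,0]$, so the numerator has modulus at least $\frac12$. The denominator is at most $\frac54$. Thus the $q_j$ satisfy (A.10) within the group. Rotate them back to the original frame.

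*Between groups.* Give the two groups in each quarter the angles $\chi=(\text{center of the quarter})\pm\pi/8$. These eight angles are equally spaced, and each robot lies within $3\pi/8$ of the angle of its group. Put
$$p_j=q_j+200\cdot4^n\,ie^{i\chi}.$$
Differences within a group are unchanged. For robots in groups with angles $\chi\ne\chi'$, the difference of the added terms is parallel to $e^{i(\chi+\chi')/2}$. The left side of (A.10) is therefore at least
$$\bigl(400\sin(\pi/8)\cos(3\pi/8)-30\bigr)4^n>2.\qquad∎$$

*Proof of Theorem 2.4.* We treat three ranges of $L$, with $N$ sufficiently large.

**Large radii.** Take $p_j$ from Proposition A.3 and set $x_j=L\xi e_j+Ap_j$. The vector $e_j-e_l$ is orthogonal to $e^{i(\theta_j+\theta_l)/2}$, so (A.10) separates all pairs while $A\ge\frac12$.

When $A\le\frac12$, we have $|\xi|\ge s\ge\frac12$. Since $|e_j-e_l|\ge4/N$, all distances are then at least $2L/N-\max_j|p_j|$. This exceeds one for $L\ge C_1N^{5/3}$, where $C_1$ is an absolute constant. The excess is $96\sum|p_j|^2=O(N^{7/3})$.

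**Intermediate radii.** Let $N/6\le L\le C_1N^{5/3}$, so that $\lambda\ge\pi/3$. Take $c$ from Proposition A.1 with $\varepsilon=1/100$. If $\lambda\le cN^{1/4}$, that proposition gives excess $O(N^2)$.

Otherwise, let $q\ge2$ be the least integer with $\lambda/q\le c(qN)^{1/4}$. Minimality gives $qN=O(L^{4/5})$ and $\lambda/q\ge cN^{1/4}/2\ge1+\varepsilon$. So Proposition A.1 applies to $qN$ robots on the same circle.

These robots form $q$ rotated copies of our $N$-gon. Keeping only the copy with the least excess gives
$$E_N(L)=O\bigl((qN)^2/q\bigr)=O(NL^{4/5})=O(N^{7/3}).$$
This proves the first assertion. The roundabout has excess at least $24N^3/\pi^2$, so the second assertion follows for $L\ge N/6$.

**Nearly touching robots.** Let $\rho_N<L<L':=N/6$, and note that $L'\le\pi\rho_N/3$. Expand the circle to radius $L'$ in time $1/10$, from rest to rest, with cubic timing. Perform an optimal swap at radius $L'$ in time $4/5$. Then contract to radius $L$ in time $1/10$. The total cost is
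$$12000N(L'-L)^2+(5/4)^3\bigl(24NL'^2+E_N(L')\bigr)\le(79+o(1))N\rho_N^2 .$$
The roundabout costs at least $24NL^2+96N\rho_N^2\ge120N\rho_N^2$. ∎
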